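\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ob}{\mathcal O}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hV}{\widehat V}
\newcommand{\hw}{\widehat w}
\newcommand{\Ts}{T_\sharp}
\newcommand{\pa}{\partial}

\title{Exact controllability of waves on quantum graphs:\\ the sharp time for the class of bounded time-dependent potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

We consider $u_{tt}-u_{xx}+q(x,t)u=0$ on a finite metric graph, with Kirchhoff--Neumann conditions at the interior vertices and Dirichlet conditions at the boundary. The system is driven by $(H^1)'$ vertex controls and $L^2$ edge controls. To any placement of the controls we attach a combinatorially defined number $\Ts\in(0,\infty]$. We prove that exact controllability in time $2T$ holds for all bounded potentials if and only if $T\ge\Ts$. A particular potential may allow a shorter time. For the placements treated by Avdonin and Edward, $2\Ts$ never exceeds their control time, it can stay bounded while theirs grows with the graph, and their spectral assumption is not needed. We also characterize the placements that work for all potentials and construct one of least size.

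\section{Introduction}

Where to place the controls on a vibrating network, and how long they must act, are basic questions of control theory on metric graphs; see the monographs \cite{AI,DZ,LLS}. On a tree, the equation $u_{tt}-u_{xx}+q(x)u=0$ is exactly controllable by Dirichlet controls at all boundary vertices but one \cite{AM,DZ,LLS}, in a time that can be read from a decomposition of the tree into paths \cite{AZ}.

Cycles make interior controls necessary. Avdonin and Zhao \cite{AZ2} placed vertex and edge controls according to an acyclic orientation of the graph, on a so-called single-track (ST) active set. Avdonin and Edward \cite[Theorem 3]{AE} treated the same placements with rougher controls, in $(H^1)'$ and $L^2$. They proved exact controllability in any time greater than $2T_*$, where $T_*$ is the largest depth in a path decomposition. Their potential is independent of time and continuous on each edge, and zero must not be an eigenvalue of the Schr\"odinger operator. For distributed controls and time-independent potentials, Ammari, Duca, Joly and Le Balc'h \cite{ADJL} found a geometric condition that is necessary and sufficient under Dirichlet boundary conditions and the same spectral assumption. They point out that their control time is not optimal. Time-dependent potentials lie outside the moment method of \cite{AE,AZ2}, and in higher dimensions they can destroy observability even under the geometric control condition \cite{LLZ}.

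We keep the controls of \cite{AE}, but allow every placement and every bounded real potential $q(x,t)$. Our main result, Theorem \ref{main}, says that
\[
\text{exact controllability in time $2T$ holds for all such $q$}\quad\Longleftrightarrow\quad T\ge\Ts .
\]
The number $\Ts$ is defined by finitely many linear conditions involving the edge lengths and vertex degrees. It measures how long the leading front of a wave can escape observation. For an ST set we have $\Ts\le T_*$. We thus recover the theorem of \cite{AE} without the spectral assumption, with the endpoint time included, and with a cost that depends on $q$ only through $\|q\|_\infty$. The gain in time is unbounded: on a chain of $n$ double edges of unit length, \cite{AE} requires a time greater than $2n$, while the same controls suffice in time $4$. Sharpness refers to the whole class of potentials; Example \ref{star} shows that a single potential can do better.

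Theorem \ref{place} gives a test for $\Ts<\infty$ that does not involve the lengths. If the test fails, some time-independent potential is uncontrollable in every time. Theorem \ref{number} gives the least number of controls that pass the test. This number is not new: it is the maximal eigenvalue multiplicity of Kac and Pivovarchik \cite{KP}, it has a discrete counterpart in \cite{BB}, and the optimal number of controllers was already addressed in \cite{AZ2} for smoother controls. We show that it is attained in the present setting, where ST sets may need almost twice as many controls.

Several tools are borrowed. Sidewise energy estimates, and their passage through a vertex, are standard \cite{Z,DZ,ADJL}. The test in Theorem \ref{place} is an analogue of zero forcing in finite-dimensional network control \cite{MZC}. Prescribing a solution first and reading off the potential afterwards is a classical way of disproving unique continuation. The new step is to extract, from any failure of observability, a consistent system of arrival times and amplitudes, and to realize every such system by an unobserved wave.

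Section \ref{wp} formulates the control problem and reduces it to an observability inequality. Section \ref{fronts} defines and estimates $\Ts$, follows a front across a vertex, and constructs unobserved waves. The controllability theorems are stated and proved in Section \ref{ec}.

\section{Well-posedness}\label{wp}

\subsection{Preliminaries}

Let $\Omega=(V,E)$ be a finite connected metric graph without loops; multiple edges are allowed. An edge $e$ has length $l_e$, and $l_{\min}=\min_e l_e$. The boundary $\Gamma$ is the set of vertices of degree one. A {\bf half-edge} is a pair $h=(v,e)$ with $v$ an end of $e$, and $J(v)$ is the set of half-edges at $v$. We write $y_h$ for the limit of $y$ at $v$ along $e$, and $\pa y_h$ for the derivative there, directed away from $v$. All functions are real.

Put $\mH=L^2(\Omega)$. Let $\mH^1$ consist of the continuous, edgewise $H^1$ functions that vanish on $\Gamma$, and let $\mH^{-1}$ be its dual. For a union of edges $B$ and a function $g$ of time, set
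\[
\E_B(w)=\|(w,w_t)(\cdot,0)\|_{H^1(B)\times L^2(B)},\qquad \|g\|_s=\|g\|_{H^1(-s,s)},\qquad \|g\|_0=0 .
\]

An {\bf active set} is a pair $\{V^*,J^*\}$, where $V^*\subset V\setminus\Gamma$ and $J^*$ is a set of half-edges that omits at least one half-edge at each interior vertex. The last requirement costs nothing, since edge controls at an interior vertex act only through their differences. Let $\Gamma^*$ be the set of boundary vertices whose half-edge is active, and put
\[
\Gamma_0=\Gamma\setminus\Gamma^*,\qquad Z=V^*\cup\Gamma^*,\qquad \mH^1_0=\{y\in\mH^1: y|_{V^*}=0\}.
\]
We use the time interval $(-T,T)$, of length $2T$. For $q\in L^\infty(\Omega\times(-T,T))$ the control system is
\begin{align}
&u_{tt}-u_{xx}+q(x,t)u=0 &&\text{on each edge},\label{c1}\\
&u_h-f_h\ \text{ is the same for all } h\in J(v),\quad \sum_{h\in J(v)}\pa u_h=\tilde f_v, &&v\in V\setminus\Gamma,\label{c2}\\
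&u_h=f_h, &&h\in J(v),\ v\in\Gamma,\label{c3}\\
&u=u_t=0 &&\text{at } t=-T.\label{c4}
\end{align}
Here $f_h=0$ for $h\notin J^*$ and $\tilde f_v=0$ for $v\notin V^*$. There are $|V^*|+|J^*|$ scalar controls, and they form a vector
\[
{\bf f}\in\F=\big(H^1(-T,T)'\big)^{V^*}\times\big(L^2(-T,T)\big)^{J^*}.
\]
For $q=q(x)$ this is the system of \cite{AE}, translated in time.

\subsection{The forward problem}

By a solution we mean a function $w$ such that $(w,w_t)$ is continuous in time with values in $H^1\times L^2$ on each edge, and the equation holds there in distributions. The next two lemmas are standard.

\begin{lemma}\label{fwd}
Let $G$ be a finite metric graph, $\tau>0$ and $|q|\le M$. Consider $w_{tt}-w_{xx}+qw=F$ on $G\times(-\tau,\tau)$, with $F\in L^2$ and $w$ continuous on $G$. At each vertex prescribe either $w(v,\cdot)=g_v\in H^1$ or $\sum_{h\in J(v)}\pa w_h=k_v\in L^2$. At one instant prescribe data $(w^0,w^1)\in H^1\times L^2$, with $w^0$ continuous and compatible with the $g_v$. There is a unique solution, and
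\begin{multline*}
\sup_t\|(w,w_t)(\cdot,t)\|_{H^1\times L^2}+\sup_x\big(\|w(x,\cdot)\|_\tau+\|w_x(x,\cdot)\|_{L^2(-\tau,\tau)}\big)\\
\le C(G,\tau,M)\Big(\|(w^0,w^1)\|_{H^1\times L^2}+\|F\|_{L^2}+\sum\|g_v\|_\tau+\sum\|k_v\|_{L^2}\Big).
\end{multline*}
Disturbances propagate with speed at most one.
\end{lemma}

\begin{proof}
On each edge, $R^\pm=w_t\mp w_x$ satisfy
\begin{equation}\label{tr}
(\pa_t\pm\pa_x)R^\pm=F-qw .
\end{equation}
At a vertex $v$ of degree $d$, the incoming quantities $I_h=w_t(v,\cdot)+\pa w_h$ determine the outgoing ones, $2w_t(v,\cdot)-I_h$, because
\begin{equation}\label{scat}
w_t(v,\cdot)=g_v'\qquad\text{or}\qquad w_t(v,\cdot)=\frac1d\Big(\sum_{h\in J(v)}I_h-k_v\Big).
\end{equation}
For $q=0$, integrate \eqref{tr} along characteristics, in time steps equal to the shortest edge length. This gives all the assertions, even with the $L^1_tL^2_x$ norm of $F$ on the right. Picard iteration and Gronwall's inequality give the general case.
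\end{proof}

\begin{lemma}\label{side}
Let $s>0$ and let $w$ solve \eqref{c1} on $(0,l)\times(-s,s)$, with $|q|\le M$. Put $r=\min(s,l)$ and $P(x)=\|w(x,\cdot)\|_{s-x}+\|w_x(x,\cdot)\|_{L^2(x-s,s-x)}$. Then
\[
\sup_{0\le x\le r}P(x)+\|(w,w_t)(\cdot,0)\|_{H^1(0,r)\times L^2(0,r)}\le C(s,M)P(0).
\]
\end{lemma}

\begin{proof}
By \eqref{tr},
\[
R^\pm(x,t)=R^\pm(0,t\mp x)\mp\int_0^x(qw)(\xi,t\mp(x-\xi))\,d\xi,\qquad w(x,t)=w(0,t)+\int_0^xw_x(\xi,t)\,d\xi .
\]
Taking $L^2$ norms in $t$ gives $P(x)\le CP(0)+C\int_0^xP$, and Gronwall's inequality bounds $P$. Setting $t=0$ and taking $L^2$ norms in $x$ bounds the second term.
\end{proof}

\subsection{Non-smooth controls and duality}

A {\bf free wave} is a solution $w$ of \eqref{c1}--\eqref{c3} with ${\bf f}=0$. Its observation is
\[
\Ob w=\big((w(v,\cdot))_{v\in V^*},(\pa w_h)_{h\in J^*}\big)\in \big(H^1(-T,T)\big)^{V^*}\times\big(L^2(-T,T)\big)^{J^*}.
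\]
For controls in $C_0^\infty(-T,T)$, which are dense in $\F$, Lemma \ref{fwd} solves \eqref{c1}--\eqref{c4} once a smooth lifting of the $f_h$ is subtracted. Integration by parts against a free wave gives
\begin{equation}\label{green}
\int_\Omega(u_tw-uw_t)(x,\tau)\,dx=\int_{-T}^\tau\Big(\sum_{h\in J^*}f_h\,\pa w_h-\sum_{v\in V^*}\tilde f_v\,w(v,\cdot)\Big)dt .
\end{equation}
If $w(\cdot,\tau)\in\mH^1_0$, the traces $w(v,\cdot)$, $v\in V^*$, remain in $H^1(-T,T)$ when replaced by zero for $t>\tau$. By Lemma \ref{fwd}, the map ${\bf f}\mapsto(u,u_t)$ therefore extends continuously from $\F$ to $C([-T,T];\mH\times(\mH^1_0)')$. This is the solution considered in \cite{AE}. For $\tau=T$ no restriction on $w$ is needed, so the terminal state extends to a bounded map from $\F$ to $\mH\times\mH^{-1}$.

We call the system {\bf exactly controllable} in time $2T$ if this map is onto, and {\bf approximately controllable} if its range is dense. Every functional on $\mH^1_0$ extends to $\mH^1$, so exact controllability implies that all targets in $\mH\times(\mH^1_0)'$ are reached.

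By \eqref{green}, the terminal state map is, up to signs, the adjoint of $(w,w_t)(\cdot,T)\mapsto\Ob w$. The norms of $(w,w_t)$ at times $0$ and $T$ are equivalent by Lemma \ref{fwd}. Hence approximate controllability means that $\Ob$ is injective, and exact controllability means that
\begin{equation}\label{obs}
\E_\Omega(w)\le C\|\Ob w\|\qquad\text{for all free waves } w .
\end{equation}
In the latter case the map has a right inverse whose norm is bounded in terms of $C$, $\Omega$, $T$ and $\|q\|_\infty$.

\section{Wave fronts on graphs}\label{fronts}

\subsection{Geometric preliminaries}

For each active half-edge $h=(v,e)$ with $v\notin\Gamma$, detach $e$ from $v$ and give it a new end $v_h$ of degree one. The result is the {\bf cut graph} $\hO$, which has the same edges as $\Omega$. We call $(v,v_h)$ a {\bf cut pair}. From now on $d(v)$ is the degree in $\hO$, and $\hV$ is the set of vertices of $\hO$ outside $\Gamma_0$.

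Suppose that $\hO$ is a forest. A {\bf core} is a nonempty set $K$ of edges whose union meets each component of $\hO$ in a connected or empty set. A {\bf tip} is a vertex of $\hV$ that lies on exactly one edge of $K$. In a component that contains core edges, the remaining edges are called {\bf branch edges}. We direct them away from $K$ and write $e:v\to v'$. The initial vertex $v$ has degree at least two, so it belongs to $\hV$.

\begin{definition}\label{front}
A {\bf $T$-hidden front} consists of a core $K$, arrival times $\nu:\hV\to[0,\infty]$ and amplitudes $\alpha:\hV\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(F1)] For each $e\in K$, the sum of $\nu$ over the tips lying on $e$ is less than $l_e$.
\item[(F2)] For each branch edge $e:v\to v'$ with $v'\notin\Gamma_0$,
\[
\nu(v')=\nu(v)+l_e,\qquad \alpha(v')=\frac{2}{d(v')}\,\alpha(v).
\]
\item[(F3)] $\nu=\infty$ on the components that contain no core edge.
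\item[(F4)] $\nu\ge T$ on $Z$.
\item[(F5)] For each cut pair, either $\nu(v),\nu(v_h)\ge T$, or $\nu(v)=\nu(v_h)$ and $\alpha(v)=\alpha(v_h)$.
\end{enumerate}
Let $\Ts$ be the supremum of the $T$ for which such a front exists. If $\hO$ has a cycle, put $\Ts=\infty$.
\end{definition}

One should think of a wave that lives on $K$ at time zero and first reaches $v$ at the times $\pm\nu(v)$. The choice $K=E$, $\nu\equiv T$, $\alpha\equiv1$ works for small $T$, so $\Ts>0$. Since (F1) is strict, a small constant can always be added to $\nu$. Thus, when $\hO$ is a forest,
\begin{equation}\label{open}
\text{a $T$-hidden front exists if and only if } T<\Ts .
\end{equation}

\begin{example}
For an interval of length $l$ controlled at one end, (F1) and (F4) give $\Ts=l$. With both ends controlled they give $\Ts=l/2$. These are the classical values.
\end{example}

\begin{definition}
A {\bf sweep} is an enumeration $e_1,e_2,\dots$ of $E$, with a choice of half-edges $h_k=(v_k,e_k)$, such that for every $k$:
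\begin{enumerate}
\item[(S1)] $v_k\in V^*\cup\Gamma$, or $v_k$ lies on an earlier edge;
\item[(S2)] $h_k$ is active, or else $v_k\notin\Gamma$ and all other inactive half-edges at $v_k$ belong to earlier edges.
\end{enumerate}
\end{definition}

\begin{prop}\label{bound}
Given a sweep, let $D_k=\{v_k\}\cup e_1\cup\dots\cup e_{k-1}\subset\Omega$, and let $\rho_k$ be the distance within $D_k$ from $v_k$ to $Z$. Then $\hO$ is a forest and
\[
\Ts\le\max_k(\rho_k+l_{e_k})\le\sum_{e\in E}l_e .
\]
If the lengths are linearly independent over $\mathbb Q$, one may replace $\rho_k$ by the least radius of a closed ball in $D_k$ about $v_k$ that contains either a point of $Z$ or all vertices of a cycle of $D_k$.
\end{prop}

\begin{proof}
Let $\hat v_k$ be the end of $e_k$ in $\hO$ that corresponds to $h_k$. By (S2), $\hat v_k\notin\Gamma_0$ and all other edges of $\hO$ at $\hat v_k$ precede $e_k$. A cycle of $\hO$ could therefore have no first edge, so $\hO$ is a forest. By (S1) and induction each $\rho_k$ is finite, which gives the second inequality.

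Take a $T$-hidden front, and let $e_k$ be its first core edge. Then $\hat v_k$ is a tip, so $\nu(\hat v_k)<l_{e_k}$. By (F5), $\mu=\min(\nu,T)$ is a well-defined function on $V\setminus\Gamma_0$. It equals $T$ on $Z$. By (F2) and (F3), it changes by at most $l_e$ along an edge $e\notin K$ with no end in $\Gamma_0$. Hence $T\le\mu(v_k)+\rho_k<l_{e_k}+\rho_k$.

If $\mu<T$ at all vertices of a cycle of $D_k$, its edges are branch edges, and (F2) gives $\sum\pm l_e=0$ around the cycle. For independent lengths, every cycle of $D_k$ thus has a vertex with $\mu=T$. This vertex can be used in place of $Z$.
\end{proof}

We now recall the placements of \cite{AE}. Fix an acyclic orientation of $\Omega$. An {\bf ST active set} consists of the interior sources, the half-edges at the boundary sources, and all outgoing half-edges but one at each interior vertex that is not a sink. In particular, $Z$ is the set of sources. The path decomposition of \cite{AE} selects one incoming edge at each vertex that is neither a source nor a sink, namely the edge that does not finish a path. The maximal depth $T_*$ is the greatest length of a directed path all of whose edges, except possibly the last, are selected.

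\begin{lemma}\label{st}
Every ST active set has a sweep, and $\Ts\le T_*$.
\end{lemma}

\begin{proof}
Order the vertices so that each edge goes from an earlier vertex to a later one. List the edges by their initial vertices, and let $h_k$ be the initial half-edges. This is a sweep. Following the selected edges backwards from $v_k$ leads to a source within $D_k$. Hence $\rho_k+l_{e_k}\le T_*$.
\end{proof}

\begin{example}\label{chain}
Let $n\ge2$. Join $a_{k-1}$ to $a_k$ by two edges $e_k,e_k'$ of length one, for $k=1,\dots,n$. Activate the vertex $a_0$ and the half-edges $(a_{k-1},e'_k)$. This is an ST set with $T_*=n$. We claim that $\Ts=2$.

The cut graph is the path $e_1,\dots,e_n$, with $e_k'$ hanging from $a_k$ and ending at a new vertex $a'_{k-1}$. Suppose a $2$-hidden front exists, and let $k$ be least such that $e_k$ or $e'_k$ lies in $K$. By (F1) and (F5), $\nu(a_{k-1})<1$, so $k\ge2$ by (F4). Both $e_{k-1}$ and $e'_{k-1}$ are branch edges leaving $a_{k-1}$. Hence $\nu(a_{k-2})<2$ and $k\ge3$. But then
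\[
\alpha(a_{k-2})=\tfrac23\alpha(a_{k-1})\ne2\alpha(a_{k-1})=\alpha(a'_{k-2}),
\]
contrary to (F5). Conversely, the core $\{e_n,e_n'\}$, with $\nu=1-\epsilon$ and $\alpha=1$ at its three vertices, generates a $(2-\epsilon)$-hidden front.
\end{example}

\begin{example}
Take the square grid with vertices $(i,j)$, $0\le i,j\le n$, and rationally independent lengths in $[1/2,1]$. Direct the edges towards increasing $i$ and $j$, and choose any ST set. Then $T_*\ge n$. List the edges by the value of $i+j$ at the initial vertex. Each $v_k$ is then within three edges, in $D_k$, of the origin or of all vertices of a square of $D_k$. Proposition \ref{bound} gives $\Ts\le4$ for every $n$.
\end{example}

\subsection{Vertex relations}

The next lemma is the analytic counterpart of (F2). Let $e:v\to v'$ be a branch edge of length $l$, and let $B\subset\hO$ consist of $e$ and everything beyond $v'$. Let $w$ be a continuous solution of \eqref{c1} on $B\times\mathbb R$, with $|q|\le M$. Assume that $w=0$ on $\Gamma_0\cap B$, and that $\sum_h\pa w_h=0$ at all other vertices of $B$ except $v$. Put
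\[
m(s)=\|w(v,\cdot)\|_s+\E_B(w),\qquad g_{y,s}(t)=\big(w_t(y,s+t),\,w_t(y,-s-t)\big)\quad(y=v,v').
\]

\begin{lemma}\label{branch}
Let $0\le s\le s_0$ and $0<\delta<l_{\min}$. With $C$ depending only on $\hO$, $M$ and $s_0$,
\begin{equation}\label{b1}
\|\pa w_{(v,e)}\|_{L^2(-s,s)}+\|w(v',\cdot)\|_{s+l}\le Cm(s),
\end{equation}
and, if $v'\notin\Gamma_0$,
\begin{equation}\label{b2}
\Big\|g_{v',s+l}-\frac2{d(v')}\,g_{v,s}\Big\|_{L^2(0,\delta)}\le C\delta\|g_{v,s}\|_{L^2(0,\delta)}+Cm(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar w$ solve the same problem with the same data at $t=0$, its value at $v$ being $w(v,t)$ for $|t|\le s$, continued by constants. Lemma \ref{fwd} bounds the traces of $\bar w$ on bounded time intervals by $Cm(s)$. The difference $z=w-\bar w$ vanishes for $|t|\le s+r(x)$, where $r(x)$ is the distance from $x$ to $v$. This proves \eqref{b1}.

For \eqref{b2} it suffices to treat $z$ and positive times. Write $\|g\|=\|g_{v,s}\|_{L^2(0,\delta)}$. The region
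\[
\Sigma=\{(x,t):x\in B,\ 0\le t\le s+r(x)+\delta\}
\]
contains the domain of dependence of each of its points. We may therefore make $z(v,\cdot)$ constant after time $s+\delta$ without changing $z$ in $\Sigma$. Lemma \ref{fwd} then bounds $z_t(x,\cdot)$ in $L^2(0,s+r(x)+\delta)$ by $C\|g\|$. Since $z(x,\cdot)$ vanishes up to time $s+r(x)$, we obtain $\|z\|_{L^2(\Sigma)}\le C\delta\|g\|$.

Let $z^0$ solve the same problem as $z$, but with $q=0$. In $\Sigma$, the difference $z-z^0$ agrees with the solution that has zero potential, zero data and source $-qz{\bf 1}_\Sigma$. By Lemma \ref{fwd},
\[
\|(z-z^0)_t(v',s+l+\cdot)\|_{L^2(0,\delta)}\le C\delta\|g\| .
\]
No reflected wave returns to $v'$ before time $s+l+\delta$. So \eqref{scat} gives $z^0_t(v',s+l+t)=\frac{2}{d(v')}w_t(v,s+t)$ for $0<t<\delta$, and \eqref{b2} follows.
\end{proof}

\subsection{Construction of unobserved waves}

Write $\Box=\pa_t^2-\pa_x^2$. Call a smooth function $w$ on $[0,l]\times[-T,T]$ {\bf admissible} if it has no zeros on the support of $\Box w$. In that case $q=-\Box w/w$, extended by zero, is smooth, and $w$ solves \eqref{c1}.

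\begin{lemma}\label{glue}
Let $W_0,W_1$ be smooth solutions of $\Box W=0$ with no zeros on $I\times[-T,T]$, where $I\subset(0,l)$ is a closed interval of positive length. There is a nonzero admissible $w$ equal to $W_0$ on the left of $I$ and to $W_1$ on the right. It is independent of $t$ if $W_0$ and $W_1$ are.
\end{lemma}

\begin{proof}
Choose $x_0<x_1$ inside $I$ and an affine function $L(x)$ such that $L(x_i)$ has the sign of $W_i$ on $I\times[-T,T]$. In a small neighborhood of $x_0$, pass from $W_0$ to $L$ by a convex combination with a smooth weight depending on $x$. Pass from $L$ to $W_1$ near $x_1$ in the same way. Then $w\ne0$ in the two transition zones, and $\Box w=0$ elsewhere.
\end{proof}

\begin{prop}\label{stat}
If there is no sweep, then for some potential $q(x)$, smooth on each closed edge, there is a nonzero time-independent free wave with $\Ob w=0$.
\end{prop}

\begin{proof}
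Take a sequence of distinct edges that satisfies (S1) and (S2) and cannot be extended. Let $R\ne\emptyset$ be the set of unused edges. Let $V_0$ consist of $V^*\cup\Gamma$ and the ends of the used edges. Put $w=0$ on the used edges.

Let $h=(v,e)$ with $e\in R$, and measure $x$ from $v$. If $v\notin V_0$, put $W_h=1$. If $v\in V_0$, then (S2) fails for $h$. Thus $h$ is inactive, and either $v\in\Gamma$ or a second edge of $R$ meets $v$. We can therefore put $W_h=c_hx$, with all $c_h\ne0$ and with $\sum c_h=0$ at each interior vertex of $V_0$. On each $e\in R$, join its two functions $W_h$ by Lemma \ref{glue}.

The resulting $w$ satisfies the homogeneous vertex conditions. It vanishes on $V^*$, and $\pa w_h=0$ for all $h\in J^*$.
\end{proof}

\begin{prop}\label{real}
If a $T$-hidden front exists, then for some potential, smooth on each $e\times[-T,T]$, there is a nonzero free wave with $\Ob w=0$.
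\end{prop}

\begin{proof}
Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. Put
\[
\Phi_s(t)=\varphi(t-s)+\varphi(-t-s)\quad(s\in\mathbb R),\qquad\Phi_\infty=0 .
\]
Then $\Box\Phi_{s\pm x}(t)=0$ and $0\le\Phi_s\le2$. Also $\Phi_s(t)=0$ for $|t|\le s$, and
\begin{equation}\label{mono}
\Phi_s(t)>\Phi_{s'}(t)\qquad\text{if } s<s' \text{ and } s<|t| .
\end{equation}
We construct $w$ on $\hO$, admissible on each edge. Near each $v\in\hV$, along the half-edge $h$ and with $x$ measured from $v$, it will equal
\begin{equation}\label{loc}
W_h=\alpha(v)\Phi_{\nu(v)+x}+b_h\big(\Phi_{\nu(v)-x}-\Phi_{\nu(v)+x}\big)+c_hx .
\end{equation}
Such a function is continuous at $v$, with $w(v,\cdot)=\alpha(v)\Phi_{\nu(v)}$. It satisfies the Kirchhoff condition of $\hO$ at $v$ provided that
\begin{equation}\label{kir}
2\sum_h b_h=d(v)\alpha(v),\qquad\sum_h c_h=0 .
\end{equation}
On components without core edges put $w=0$, in agreement with (F3).

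{\it Branch edges.} Let $e:v\to v'$ have length $l$. Choose a smooth $\chi:[0,l]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $l$. Put
\[
w=\alpha(v)\Phi_{\nu(v)+x}+\chi(x)\big(\alpha(v')-\alpha(v)\big)\Phi_{\nu(v)+2l-x},
\]
where $\alpha(v')$ is read as $0$ if $v'\in\Gamma_0$. On the support of $\Box w$ we have $x<l$ and $|t|\ge\nu(v)+2l-x$, so $w>0$ there by \eqref{mono}. Thus $w$ is admissible. Near $v$ it has the form \eqref{loc} with $b_h=c_h=0$. If $v'\in\Gamma_0$, it vanishes at $v'$. Otherwise it has the form \eqref{loc} near $v'$, with $b_h=\alpha(v)$ and $c_h=0$. All other edges at $v'$ leave $v'$, so \eqref{kir} at $v'$ is the amplitude rule in (F2).

{\it Core edges.} If $v\in\hV$ lies on $k\ge1$ core edges, put $b_h=d(v)\alpha(v)/(2k)$ on each of them. At a vertex of $\Gamma_0$ on a core edge put $W_h=x$. By (F1), the interior of each $e\in K$ contains a closed interval $I_e$ of positive length whose distance from each tip $v$ of $e$ exceeds $\nu(v)$. At a tip take $c_h=0$. Then $W_h>0$ on $I_e\times[-T,T]$, by \eqref{mono} with $s=\nu(v)-x<0$. If $k\ge2$, take numbers $c_h$ with sum zero and with moduli so large that $W_h$ has no zeros on $I_e\times[-T,T]$. Now \eqref{kir} holds, and Lemma \ref{glue} defines a nonzero admissible $w$ on each core edge.

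For $|t|\le T$, condition (F5) gives $w(v,t)=w(v_h,t)$ at each cut pair, and (F4) gives $w=0$ on $Z$. Hence $w$ is continuous on $\Omega$ and vanishes on $\Gamma\cup V^*$. Each active half-edge sits at a vertex of $\hV$ of degree one, where the Kirchhoff condition reads $\pa w_h=0$. So $w$ also satisfies the Kirchhoff conditions of $\Omega$, and $\Ob w=0$.
\end{proof}

\section{Exact controllability on graphs}\label{ec}

\subsection{The control time}

\begin{thm}\label{main}
Let $\{V^*,J^*\}$ be any active set, and let $0<T<\infty$.

A) Suppose $T\ge\Ts$. For every $M$ there is a constant $C$ with the following property. If $\|q\|_{L^\infty(\Omega\times(-T,T))}\le M$ and $(\phi,\psi)\in\mH\times\mH^{-1}$, then some ${\bf f}\in\F$ satisfies
\[
u(\cdot,T)=\phi,\qquad u_t(\cdot,T)=\psi,\qquad\|{\bf f}\|_\F\le C\big(\|\phi\|_{\mH}+\|\psi\|_{\mH^{-1}}\big).
\]

B) Suppose $T<\Ts$. There is a potential $q(x,t)$, smooth on each $e\times[-T,T]$, for which the system is not approximately controllable in time $2T$.
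\end{thm}

\begin{proof}
If $\hO$ is a forest, part B follows from \eqref{open} and Proposition \ref{real}. Otherwise there is no sweep, by Proposition \ref{bound}, and Proposition \ref{stat} applies.

We prove part A. Since $\Ts<\infty$, the cut graph is a forest. Consider all pairs $(q,w)$ with $|q|\le M$ and $w$ a free wave, and extend $q$ by zero for $|t|>T$. Call a nonnegative quantity {\bf observed} if it is at most $C\|\Ob w\|$, with $C$ independent of the pair. By \eqref{obs}, we must show that $\E_\Omega(w)$ is observed. We suppose that it is not and construct a $T$-hidden front, contrary to \eqref{open}.

{\it Step 1: passage to the cut graph.} Let $\hw$ solve \eqref{c1} on $\hO\times\mathbb R$ with the same data as $w$ at $t=0$. We impose $\hw=0$ on $\Gamma_0$, and continuity and homogeneous Kirchhoff conditions on $\hV$. Viewed on $\hO$, the wave $w$ satisfies the same conditions, except that its Kirchhoff data $k_v$ are signed sums of the functions $\pa w_h$, $h\in J^*$. By Lemma \ref{fwd}, $\|(w-\hw)(v,\cdot)\|_T$ is observed at every vertex. Consequently
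\begin{equation}\label{cut}
\|\hw(v,\cdot)\|_T\ \ (v\in Z)\quad\text{and}\quad\|\hw(v,\cdot)-\hw(v_h,\cdot)\|_T\ \ (\text{cut pairs})\quad\text{are observed.}
\end{equation}
For $v\in\hV$ put
\[
S(v)=\{s\ge0:\ \|\hw(v,\cdot)\|_s\text{ is observed}\}.
\]
This is an interval containing $0$. By \eqref{cut},
\begin{equation}\label{S1}
T\in S(v)\ \text{ for } v\in Z,\qquad S(v)\cap[0,T]=S(v_h)\cap[0,T]\ \text{ for cut pairs}.
\end{equation}

{\it Step 2: the core.} Call an edge $e$ bad if $\E_e(w)$ is not observed. There is at least one bad edge. In each component of $\hO$, take the smallest subtree containing its bad edges. The edges of these subtrees form a core $K$, and by minimality the core edge at any tip is bad. On components without core edges, Lemma \ref{fwd} gives $S(v)=[0,\infty)$.

The tree $B$ attached to a branch edge has no bad edges, so $\E_B(\hw)$ is observed. We claim that for each branch edge $e:v\to v'$ with $v'\notin\Gamma_0$, and each $s\ge0$,
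\begin{equation}\label{S2}
s\in S(v)\iff s+l_e\in S(v').
\end{equation}
The forward implication follows from \eqref{b1}. Conversely, let $s+l_e\in S(v')$. The other edges at $v'$ are branch edges leaving $v'$. By \eqref{b1}, the derivatives of $\hw$ along them at $v'$ are observed in $L^2(-s-l_e,s+l_e)$. By the Kirchhoff condition, so is the derivative along $e$. Lemma \ref{side} now gives $s\in S(v)$.

The same argument applies at a tip $v$ of a core edge $e$. It shows that, for $s\in S(v)$, the data at $t=0$ are observed on the part of $e$ within distance $s$ of $v$. Since $e$ is bad, these parts cannot cover it. Thus, for every $e\in K$,
\begin{equation}\label{S3}
\sum_{v\text{ a tip on }e}s_v<l_e\qquad\text{for all choices } s_v\in S(v).
\end{equation}

{\it Step 3: arrival times.} Let $\sigma(v)=\sup S(v)$ and $\delta>0$. Put $\nu(v)=\sigma(v)$ if this supremum is infinite or attained, and $\nu(v)=\sigma(v)-\delta$ otherwise. For all sufficiently small $\delta$, the inequality $\nu(v)\ge T$ is equivalent to $T\in S(v)$, and
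\begin{equation}\label{S4}
\nu(v)\in S(v),\qquad\nu(v)+\delta\notin S(v)\qquad\text{whenever }\nu(v)<\infty .
\end{equation}
We may also assume that $\nu(v)+\delta\le T$ whenever $\nu(v)<T$. Steps 1 and 2 now give (F1), (F3), (F4) and the first relation in (F2). For a cut pair, \eqref{S1} shows that either $\nu(v),\nu(v_h)\ge T$, or $S(v)=S(v_h)$ and $\nu(v)=\nu(v_h)<T$.

{\it Step 4: amplitudes.} Form an auxiliary graph on $\hV$ with two kinds of arcs. Each branch edge $v\to v'$ with $v'\notin\Gamma_0$ is an arc with gain $2/d(v')$. Each cut pair with $\nu(v)<T$ is an arc $v\to v_h$ with gain $1$. An arc traversed backwards has the reciprocal gain. This graph does not depend on the small number $\delta$. Amplitudes satisfying (F2) and (F5) exist if the product of the gains around every cycle is $1$: fix $\alpha$ at one vertex of each component and multiply by the gains.

Suppose that some cycle has product $\Pi\ne1$. Since $\hO$ is a forest, the cycle uses a cut pair, and so $\nu$ is finite at all its vertices. For these vertices put
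\[
g_v(t)=\big(\hw_t(v,\nu(v)+t),\,\hw_t(v,-\nu(v)-t)\big),\qquad G=\max_v\|g_v\|_{L^2(0,\delta)} .
\]
For each arc $v\to v'$ of the cycle, with gain $\gamma$, we have
\[
\|g_{v'}-\gamma g_v\|_{L^2(0,\delta)}\le C\delta G+C_\delta\|\Ob w\|,
\]
where $C$ is independent of $\delta$. For a branch edge this is \eqref{b2} with $s=\nu(v)$ and $s_0=\sigma(v)$, because $m(\nu(v))$ is observed. For a cut pair it follows from \eqref{cut}, because $\nu(v)+\delta\le T$. Going once around the cycle, starting from a vertex where the maximum is attained, we obtain
\[
|1-\Pi|\,G\le C'\delta G+C'_\delta\|\Ob w\|,
\]
with $C'$ independent of $\delta$. Hence $G$ is observed if $\delta$ is small enough.

Since $\Pi\ne1$, the cycle contains a branch edge $v\to v'$. This edge is not bad, so $|\hw(v,0)|$ is observed. The bound on $G$ and the inclusion $\nu(v)\in S(v)$ show that $\hw_t(v,\cdot)$ is observed in $L^2(-\nu(v)-\delta,\nu(v)+\delta)$. Therefore $\nu(v)+\delta\in S(v)$, contrary to \eqref{S4}.

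All products thus equal $1$, and we obtain a $T$-hidden front $(K,\nu,\alpha)$. This contradiction proves part A.
\end{proof}

Combining part A with Lemma \ref{st} strengthens \cite[Theorem 3]{AE} as follows.

\begin{cor}
For an ST active set and any bounded potential $q(x,t)$, the system is exactly controllable in time $2T$ for every $T\ge\Ts$, and in particular for every $T\ge T_*$.
\end{cor}

In Example \ref{chain} the control time is therefore $4$, whatever the length of the chain. The next example shows that the potential in part B cannot always be taken to be zero.

\begin{example}\label{star}
Take a star with center $c$ and edges $e_1,e_2,e_3$ of lengths $1,5,1$, controlled at the outer ends of $e_1$ and $e_2$. The core $\{e_2,e_3\}$ with $\nu(c)=\infty$ shows that $\Ts\ge5$.

Now let $q=0$, $T=4$ and $\Ob w=0$, and write $p_j$ for the derivative of $w$ at $c$ along $e_j$. Lemma \ref{side} on $e_1$ gives $w(c,\cdot)=p_1=0$ on $(-3,3)$. Reflection in $e_3$ makes $p_3=-p_2$ periodic there, with period $2$. Transport from the outer end of $e_2$ gives $p_2=0$ on $(1,3)$, hence on $(-3,3)$. Lemma \ref{side}, applied from $c$ and from the outer end of $e_2$, shows that $w=0$. For a general free wave, the same identities bound each of these traces by $C\|\Ob w\|$. So \eqref{obs} holds for $q=0$ with $T=4<\Ts$.
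\end{example}

\subsection{The placement and number of the controls}

\begin{thm}\label{place}
For any active set, the following are equivalent:
\begin{enumerate}
\item there is a sweep;
\item $\Ts<\infty$;
\item for each time-independent potential that is smooth on each closed edge, the system is approximately controllable in some time.
\end{enumerate}
When they hold, the system is exactly controllable in time $2\Ts\le2\sum_el_e$ for every bounded $q(x,t)$.
\end{thm}

\begin{proof}
Proposition \ref{bound} gives $1\Rightarrow2$ and the bound on $\Ts$. Theorem \ref{main} gives exact controllability, and hence $2\Rightarrow3$. Proposition \ref{stat} gives $3\Rightarrow1$.
\end{proof}

The proof of Proposition \ref{stat} applies to any sequence that stops before exhausting $E$. Condition 1 can therefore be tested by adding edges greedily, in any order allowed by (S1) and (S2).

Let $\beta=|E|-|V|+1$. A bridge is an edge that lies on no cycle. Contracting all other edges gives the {\bf bridge tree}, whose vertices we regard as subgraphs of $\Omega$. Let $p$ be the number of its leaves, with $p=2$ if there are no bridges. Each boundary vertex is a leaf. Put
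\[
N=\beta+p-1=|E|-|V|+p .
\]

\begin{thm}\label{number}
The least number of controls for which the conditions of Theorem \ref{place} hold is $N$. If the edge lengths are linearly independent over $\mathbb Q$, a system with fewer than $N$ controls is not exactly controllable for any bounded potential or any time.
\end{thm}

\begin{proof}
{\it Upper bound.} We use an edge version of the $st$-numbering of \cite{LEC}. Add a vertex $o$ and $p$ new edges, joining $o$ to one vertex in each leaf of the bridge tree, or to two vertices of $\Omega$ if there are no bridges. Every edge of the enlarged graph lies on a cycle. We order and direct its edges so that, at each vertex other than $o$, the first edge is incoming and the last is outgoing.

Begin with a cycle through $o$, traversed from $o$. If edges remain, one of them meets the part already treated. Following a cycle through it gives an ear: a path of untreated edges that meets the treated part only at its ends $a,b$, which may coincide. Every treated vertex lies on at least two treated edges, so we can choose distinct treated edges $e\ni a$ and $e'\ni b$. We may assume that $e$ precedes $e'$. Direct the ear from $a$ to $b$, and insert its edges in order immediately after $e$. Its outgoing edge at $a$ is not first there, and its incoming edge at $b$ is not last there. The required property is thus preserved, and we continue until no edge remains.

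Restrict the order to $E$, and let $h_k$ be the initial half-edges. Let $V^*$ consist of the interior vertices of $\Omega$ whose first edge is new. Activate every $h_k$, except those that come last, in the enlarged graph, at an interior vertex of $\Omega$. Then (S1) and (S2) hold. If $n_1$ interior vertices have a new last edge, then $|J^*|=|E|-(|V|-|\Gamma|)+n_1$. Exactly $p-|\Gamma|$ new edges end at interior vertices, and none is both first and last there. Hence $|V^*|+n_1\le p-|\Gamma|$, and so $|V^*|+|J^*|\le N$. Should all half-edges at an interior vertex be active, deactivate one; this preserves (S2).

{\it Lower bound.} The existence of a sweep does not depend on the lengths. By Theorem \ref{place}, it is therefore enough to prove the second assertion.

Call a leaf of the bridge tree cyclic if it is not a boundary vertex. For a bridge $e$, let $n_e$ be the number of its ends that lie in cyclic leaves, and put $n_e=0$ for the other edges. Give the edges the auxiliary lengths $\theta_e=2\pi+n_e\pi/2$. Let $Y$ be the space of solutions of $y''+y=0$ on this graph that satisfy the homogeneous conditions \eqref{c2}, \eqref{c3}. We check that $\dim Y\ge N$; compare \cite{KP}.

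Suppose first that there are bridges. On each bridge, take a solution with zero derivative at the ends in cyclic leaves and zero value at the other ends. By the choice of $\theta_e$, these form a one-dimensional space. On each remaining edge take $c_e\sin x$. On all edges of a cyclic leaf add $y_0\cos x$, where $y_0$ is the value at the adjoining end of its bridge. This gives an $|E|$-dimensional space of continuous functions that vanish on $\Gamma$. There are $|V|-|\Gamma|$ Kirchhoff conditions, and their sum over the vertices of any cyclic leaf vanishes identically. Hence
\[
\dim Y\ge|E|-(|V|-|\Gamma|)+(p-|\Gamma|)=N .
\]
If there are no bridges, the functions $c_e\sin x+y_0\cos x$, with $y_0$ free, give $\dim Y\ge(|E|+1)-(|V|-1)=N$.

With fewer than $N$ controls, some nonzero $y\in Y$ satisfies $y|_{V^*}=0$ and $\pa y_h=0$ for all $h\in J^*$. Extend each restriction $y_e$ to $\mathbb R$ as a sinusoid. By Kronecker's theorem, $\{(kl_e)_{e\in E}:k\ge k_0\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^E$ for every $k_0$. So there are $k_j\to\infty$ and numbers $k_{j,e}$ with $k_{j,e}l_e\in\theta_e+2\pi\mathbb Z$ and $k_{j,e}-k_j\to0$. On the original graph put
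\[
z_j(x,t)=k_j^{-1}y_e(k_{j,e}x)\cos k_jt,\qquad x\in e=(0,l_e).
\]
These functions are continuous and vanish on $\Gamma$. They satisfy $\Ob z_j=0$ and $\liminf\E_\Omega(z_j)>0$. Their Kirchhoff sums tend to zero uniformly, and so does
\[
(\Box+q)z_j=k_j^{-1}\big(k_{j,e}^2-k_j^2+q\big)\,y_e(k_{j,e}x)\cos k_jt .
\]
Let $w_j$ be the free wave with the same data as $z_j$ at $t=0$. Lemma \ref{fwd}, applied to $w_j-z_j$, gives $\Ob w_j\to0$. Thus \eqref{obs} fails.
\end{proof}

\begin{example}
An ST set has $\beta-1+s$ controls, where $s$ is the total number of sources and sinks. Join a central vertex to each of $n\ge2$ other vertices by two edges. In an acyclic orientation each outer vertex is a source or a sink, so every ST set has at least $2n-1$ controls. Theorem \ref{number} gives exact controllability with $n+1$.
\end{example}

\end{document}
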